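\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cM{\mathcal{M}}

\begin{document}

\title{Time Consistent Optimality Equations for Cost Distributions:\\ DCVaR and L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies optimality equations for finite Markov Decision Processes (MDPs) with finite horizons, in which the value of a state is a probability distribution of costs. The equation for the Dynamically augmented Conditional Value-at-Risk (DCVaR) is of this type. We assume that the distributions of different actions are merged by a semilattice operation that picks the smaller of two sure costs, creates no new cost values, and satisfies a closedness condition. Under these assumptions, the paper finds all time consistent equations, that is, those for which the option to commit to a policy has no value in undiscounted problems. Neither risk aversion nor scale invariance is assumed. Apart from an explicit two-parameter family, these equations are parametrized by possibly killed L\'evy processes without positive jumps. DCVaR corresponds to Brownian motion, and Value-at-Risk corresponds to a pure drift. DCVaR gives the only equation in this class whose means and maxima solve the risk-neutral and worst-case optimality equations. With a drift added to the Brownian motion and an independent terminal cost, the risk-level equation determines the minimal static CVaR up to an arbitrarily small error that does not depend on the horizon.
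\end{abstract}

\section{Introduction}\label{s1}

Conditional Value-at-Risk (CVaR) is a standard objective in risk-averse control of Markov Decision Processes (MDPs). Its static version is minimized by adding the accumulated cost to the state; see B\"auerle and Ott~\cite{BO}. Chow et al.~\cite{CTMP}, relying on a decomposition due to Pflug and Pichler~\cite{PP}, added the tail risk level instead. Hau et al.~\cite{Hau} found that the resulting equation can underestimate the minimal static CVaR; see also \cite{GD}. Feinberg and Ding~\cite{FD} identified the objective that this equation does minimize. They called it the Dynamically augmented CVaR (DCVaR) and proposed it as the time consistent counterpart of the static CVaR.

Time consistency is known to be very restrictive. Kupper and Schachermayer~\cite{KS} proved that law invariant, relevant, time consistent risk measures are entropic, and only the expectation and the worst case remain among coherent ones~\cite{Sh}. Marthe et al.~\cite{MGV} obtained a similar result for distributional dynamic programming~\cite{BDM}: the only continuous functionals optimized by greedy selection of distributions are the mean and exponential utilities. DCVaR escapes these results for the following reason. Its value function, as a function of the risk level, encodes a distribution, as observed by Stanko and Macek~\cite{SM}. This distribution is not selected from those of the available actions. It is obtained by merging them. It is therefore natural to ask which other ways of merging are time consistent, and whether anything distinguishes DCVaR among them. This paper answers both questions for the merging rules described in Definition~\ref{drule}.

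The first result, Theorem~\ref{TMAIN}, is a classification. Every time consistent merging rule is generated by the shifts of one loss function. This function is either the scale function of a possibly killed L\'evy process without positive jumps, or it belongs to an explicit two-parameter family. Conversely, every such function generates a time consistent rule. No loss function or continuous-time process appears in the assumptions. In place of the one-parameter entropic family we obtain an infinite-dimensional one, and it stays infinite-dimensional if risk aversion is required.

The second group of results concerns DCVaR, which corresponds to Brownian motion. By Theorem~\ref{TDCVAR}, it is the only time consistent merging rule that agrees with both the risk-neutral and the worst-case optimality equations. Up to a lower bound on the risk level, it is also the only risk averse one that remains time consistent under discounting. Theorem~\ref{TGAP} bounds the gap to the static problem, uniformly in the horizon, when the L\'evy process drifts upward. This leads to a modification of the risk-level equation that approximates the minimal static CVaR.

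The first- and second-order stochastic dominance relations are known to be lattices \cite{KR,MS}. Mao et al.~\cite{MWW} used these two lattices to characterize Value-at-Risk (VaR) and CVaR. In those papers the order is given, while here it is the unknown. Our notion of time consistency follows the idea of Strotz~\cite{St}. The proofs use a cancellation argument from Dubra et al.~\cite{DMO} and the sign condition for polyhedra from Cottle and Veinott~\cite{CV}. Links between order properties of potentials and Markov chains go back to Choquet and Deny~\cite{CD}, and the orders we arrive at are akin to the stopping orders of Rost~\cite{Ro}.

The paper is organized as follows. Section~\ref{s2} contains definitions. Section~\ref{s3} rewrites the equation for DCVaR in terms of distributions, and Section~\ref{s4} states the main results. Section~\ref{s5} describes time consistent rules on finite sets of costs. Section~\ref{s6} constructs and identifies the loss function. Section~\ref{s7} completes the proofs, and Section~\ref{s8} deals with the static CVaR.

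\section{Preliminaries: MDPs, Merging Rules, and Scale Functions}\label{s2}

Let $(\X,\A,A(\cdot),c,p)$ be an MDP with finite state and action sets, real one-step costs $c(x,a,x')$, and transition probabilities $p(x'|x,a)$. The total cost over a finite horizon $N$ is $Z_N:=\sum_{k=0}^{N-1}\beta^kc(x_k,a_k,x_{k+1})$, where $\beta\in(0,1]$. Unless stated otherwise, $\beta=1$. We denote by $\mu_N^\pi(x)$ the distribution of $Z_N$ for an initial state $x$ and a possibly history-dependent policy $\pi$.

A \emph{lottery} is a probability measure on $\R$ with finite support. Let $\cP$ be the set of lotteries, and let $\cP(S)$ consist of those concentrated on a finite set $S$. We write $m(\mu)$ for the mean of $\mu$, $\max\mu$ for the largest point of its support, and $T_{c,\beta}\mu$ for its image under $z\mapsto c+\beta z$. Also, $\langle\mu,f\rangle:=\int f\,d\mu$ and $z^\pm:=\max\{\pm z,0\}$.

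\begin{definition}\label{drule}
A \emph{merging rule} is a binary operation $\wedge$ on $\cP$ such that:
\begin{itemize}
\item[(M1)] it is commutative and associative, and $\mu\wedge\mu=\mu$;
\item[(M2)] $\delta_u\wedge\delta_v=\delta_{\min\{u,v\}}$, and $\mu\wedge\nu\in\cP(S)$ whenever $\mu,\nu\in\cP(S)$;
\item[(M3)] for each finite $S$, the set $\{(\mu,\nu)\in\cP(S)^2:\mu\wedge\nu=\mu\}$ is closed.
\end{itemize}
\end{definition}

The lottery $\mu\wedge\nu$ is the value of having a choice between $\mu$ and $\nu$. By (M1), this value does not change if actions are relabeled or duplicated, or if a decision is split into two consecutive decisions. By (M2), deterministic problems are solved correctly, and a value charges only the costs that can occur. Condition (M3) holds if the operation is continuous in the probabilities. A merging rule defines the optimality equation
\begin{equation}\label{eqDP}
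\eta_n(x)=\bigwedge_{a\in A(x)}\ \sum_{x'\in\X}p(x'|x,a)\,T_{c(x,a,x'),\beta}\,\eta_{n-1}(x'),\qquad n=1,2,\ldots,
\end{equation}
where $\eta_0(x)=\delta_0$ everywhere except in Section~\ref{s8}.

\begin{definition}\label{dtc}
A merging rule is \emph{time consistent for the discount factor $\beta$} if $\eta_N(x)\wedge\mu_N^\pi(x)=\eta_N(x)$ for every MDP, horizon $N$, state $x$, and policy $\pi$. It is \emph{time consistent} if this holds for $\beta=1$.
\end{definition}

In other words, an additional action that commits the decision maker to a fixed policy never changes the value.

We write $\mu\preceq\nu$ if $\mu\wedge\nu=\mu$. By (M1), this is a partial order, and $\mu\wedge\nu$ is the greatest lower bound of $\mu$ and $\nu$. The rule is called \emph{risk averse} if $\delta_{m(\mu)}\preceq\mu$ for all $\mu\in\cP$.

\begin{lemma}\label{ltc}
A merging rule is time consistent for $\beta$ if and only if $\mu\preceq\nu$ implies
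\begin{equation}\label{eqind}
\lambda T_{c,\beta}\mu+(1-\lambda)\eta\preceq\lambda T_{c,\beta}\nu+(1-\lambda)\eta,\qquad c\in\R,\ \lambda\in[0,1],\ \eta\in\cP.
\end{equation}
\end{lemma}
\begin{proof}
Consider a two-step MDP with one action at the initial state. With probability $\lambda$ the cost $c$ is paid and a choice between $\mu$ and $\nu$ follows. Otherwise the total cost has the distribution $\eta$. If $\mu\preceq\nu$, the two sides of \eqref{eqind} are $\eta_2(x_0)$ and the distribution of $Z_2$ under the policy choosing $\nu$. This proves necessity. Conversely, \eqref{eqind} allows us to replace the components of a mixture one at a time. Hence $\eta_N(x)\preceq\mu_N^\pi(x)$ for nonrandomized $\pi$ by induction on $N$. Throughout the paper, policies are understood to be nonrandomized.
\end{proof}

For a nondecreasing function $\ell:\R\to\R$, let $\ell_u(z):=\ell(z-u)$ and $F_\mu(u):=\langle\mu,\ell_u\rangle$. We say that $\ell$ \emph{generates} a merging rule if
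\begin{equation}\label{eqorder}
\mu\preceq\nu\quad\Longleftrightarrow\quad F_\mu(u)\le F_\nu(u)\ \text{ for all }u\in\R.
\end{equation}
By Lemma~\ref{ltc}, such a rule is time consistent.

We need one fact about L\'evy processes. Consider a function
\begin{equation}\label{eqLK}
\psi(s)=-q+\gamma s+\kappa s^2+\int_{(-\infty,0)}\bigl(e^{sz}-1-sz{\bf 1}\{z>-1\}\bigr)\Pi(dz),\qquad s>0,
\end{equation}
where $q,\kappa\ge0$, $\gamma\in\R$, $\int\min\{1,z^2\}\Pi(dz)<\infty$, and $\psi(s)>0$ for large $s$. It is the Laplace exponent of a L\'evy process $X$ that has no positive jumps, is not nonincreasing, and is killed at the rate $q$. A killed process is sent to $-\infty$. There is a unique function $\ell$ that vanishes on $(-\infty,0]$, is positive, continuous, and nondecreasing on $(0,\infty)$, and satisfies
\[
\hat\ell(s):=\int_0^\infty e^{-sz}\ell(z)\,dz=\frac1{\psi(s)}\qquad\text{for large }s.
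\]
It is called the \emph{scale function} of $X$, and
\begin{equation}\label{eqexit}
P_z\{X\text{ hits }t\text{ before entering }[-\infty,u]\}=\frac{\ell(z-u)}{\ell(t-u)},\qquad u<z\le t;
\end{equation}
see \cite[Theorem 8.1]{Ky}. That theorem uses strict passage times, which makes no difference because $\ell$ is continuous on $(0,\infty)$. We include a pure drift, for which \eqref{eqexit} is immediate.

\section{DCVaR as an Equation for Distributions}\label{s3}

For $\theta\in\R$ and $r\in[0,1)$, let
\[
g_\theta(z):=\frac{e^{\theta z}-1}{\theta},\qquad g_0(z):=z,\qquad \ell^{\theta,r}(z):=g_\theta(z)^+-r\,g_\theta(z)^-.
\]
For a random variable $Z$ with a distribution $\mu\in\cP$ and for $y\in[r,1]$, let
\[
V(\mu,y):=\max\{\E[\xi g_\theta(Z)]:\ r\le\xi\le1,\ \E[\xi]=y\}.
\]
If $\theta=r=0$, then $V(\mu,y)=y\,{\rm CVaR}_y(Z)$. For a finite set $S$, we write $S^\circ:=S\setminus\{\max S\}$.

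\begin{lemma}\label{lkink}
The function $\ell=\ell^{\theta,r}$ generates a merging rule, and
\begin{equation}\label{eqVmin}
V(\mu\wedge\nu,y)=\min\{V(\mu,y),V(\nu,y)\},\qquad y\in[r,1].
\end{equation}
For $\mu,\nu\in\cP(S)$, it is sufficient to check the inequalities in \eqref{eqorder} for $u\in S^\circ$.
\end{lemma}
\begin{proof}
Let $\theta=0$. The function $F_\mu$ is convex and piecewise linear, and its slope jumps by $(1-r)\mu(\{u\})$ at $u$. It is not smaller than $\ell(m(\mu)-u)$, with equality outside $(\min S,\max S)$. Conversely, every convex piecewise linear function that equals $\ell(m-u)$ for some $m$ and all large $|u|$ is $F_\eta$ for the lottery $\eta$ defined by the jumps of its slope. The difference $F_\nu-F_\mu$ is affine between neighboring points of $S$ and constant on both outer half-lines. Its value at $\max S$ is $r$ times its value at $\min S$. This proves the last claim.

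Let $m(\mu)\le m(\nu)$, and let $G$ be the greatest convex minorant of $\min\{F_\mu,F_\nu\}$. Then $\ell(m(\mu)-u)\le G(u)\le F_\mu(u)$. Between neighboring points of $S$ the minimum is concave, and so $G$ is affine there. Thus $G=F_\eta$ with $\eta\in\cP(S)$, and $\eta$ is the greatest lower bound of $\mu$ and $\nu$. Conditions (M1)--(M3) follow. Linear programming duality gives $V(\mu,y)=\min_u\{yu+F_\mu(u)\}$. Such minima do not change when a function is replaced with its greatest convex minorant, which gives \eqref{eqVmin}.

The case $\theta\ne0$ follows by the change of variable $z\mapsto g_\theta(z)$, since $g_\theta(z-u)=e^{-\theta u}(g_\theta(z)-g_\theta(u))$.
\end{proof}

\begin{corollary}\label{cgame}
Let the rule be generated by $\ell^{\theta,r}$, and let $\beta=1$ or $\theta=0$. Then $V_n(x,y):=V(\eta_n(x),y)$ satisfies
\begin{equation}\label{eqgame}
V_n(x,y)=\min_{a\in A(x)}\max\sum_{x'\in\X}p(x'|x,a)\bigl[y_{x'}g_\theta(c)+\beta e^{\theta c}V_{n-1}(x',y_{x'})\bigr],
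\end{equation}
where $c=c(x,a,x')$, and the maximum is over $y_{x'}\in[r,1]$ with $\sum_{x'}p(x'|x,a)y_{x'}=y$.
\end{corollary}
\begin{proof}
We have $g_\theta(c+\beta z)=g_\theta(c)+\beta e^{\theta c}g_\theta(z)$. Apply \eqref{eqVmin} to \eqref{eqDP}, and maximize first over $\xi$ with given conditional means $y_{x'}=\E[\xi|x']$.
\end{proof}

For $\theta=r=0$, \eqref{eqgame} is the optimality equation for the model DRMDP1 in \cite[Section 4]{FD}. Hence, for $\alpha\in(0,1]$, the CVaR of $\eta_N(x)$ at the level $\alpha$ is the minimal DCVaR. We call the rule generated by $\ell^{0,0}(z)=z^+$ the \emph{DCVaR rule}.

\section{Formulation of the Main Results}\label{s4}

\begin{theorem}\label{TMAIN}
A merging rule is time consistent if and only if it is generated by
\begin{itemize}
\item[(I)] the scale function of a process with a Laplace exponent \eqref{eqLK}, or
\item[(II)] a function $\ell^{\theta,r}$ with $\theta\in\R$ and $r\in(0,1)$.
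\end{itemize}
Each of these functions generates a merging rule. Two of them generate the same rule if and only if they are proportional.
\end{theorem}

Proportional scale functions belong to processes that differ by a linear change of time. The following rules are of type (I).
\begin{center}
\begin{tabular}{llll}
Process & $\psi(s)$ & $\ell(z)$, $z>0$ & Equation or order\\ \hline
pure drift & $s$ & $1$ & VaR recursion \cite{LZB,Hau}\\
Brownian motion & $s^2$ & $z$ & DCVaR\\
Brownian motion with drift & $s^2-\theta s$ & $g_\theta(z)$ & \eqref{eqgame} with $r=0$\\
stable, $0<k<1$ & $s^{1+k}$ & $z^k/\Gamma(1+k)$ & fractional dominance \cite{Fi}
\end{tabular}
\end{center}

For further examples, take $\psi(s)=s^2-\varphi(s)$, where $\varphi$ is the Laplace exponent of any subordinator. The function $\varphi(s)/s^2$ is the Laplace transform of a nonnegative function. Therefore $s^2\hat\ell(s)=\sum_{k\ge0}(\varphi(s)/s^2)^k$ is, for large $s$, the Laplace transform of a measure, and $\ell$ is convex. By Jensen's inequality, all these rules are risk averse. The entropic and risk-neutral criteria of \cite{KS,MGV} appear on the boundary of family (II), because $\ell^{\theta,r}\to g_\theta$ as $r\uparrow1$.

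\begin{theorem}\label{TDCVAR}
For a time consistent merging rule, the following statements are equivalent:
\begin{itemize}
\item[(a)] $m(\mu\wedge\nu)=\min\{m(\mu),m(\nu)\}$ for all $\mu,\nu\in\cP$;
\item[(b)] the rule is risk averse and is also time consistent for some $\beta\in(0,1)$;
\item[(c)] the rule is generated by $z^+-rz^-$ for some $r\in[0,1)$.
\end{itemize}
If they hold, then the rule is the DCVaR rule if and only if $\max(\mu\wedge\nu)=\min\{\max\mu,\max\nu\}$ for all $\mu,\nu\in\cP$.
\end{theorem}

Statement (a) says that $m(\eta_n(x))$ solves the risk-neutral optimality equation in every MDP. The last condition says that $\max\eta_n(x)$ solves the worst-case equation. Thus, for time consistent merging rules, the extreme risk levels $\alpha=1$ and $\alpha=0$ force the equation for DCVaR at all intermediate levels.

The support condition in (M2) is essential for our proofs. Operations that create new cost values are not classified here.

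\section{Properties of Time Consistent Rules on Finite Sets of Costs}\label{s5}

In this and the next section, a time consistent merging rule is fixed. Let $\cM_S$ be the space of signed measures on a finite set $S$ with zero total mass. We write $\sigma(z)$ for $\sigma(\{z\})$ and define
\[
C:=\{k(\nu-\mu):\ k\ge0,\ \mu\preceq\nu\},\qquad C_S:=C\cap\cM_S.
\]

\begin{lemma}\label{lcone}
The set $C$ is a shift invariant convex cone, $C\cap(-C)=\{0\}$, and $\mu\preceq\nu$ if and only if $\nu-\mu\in C$. Each cone $C_S$ is generated by a basis of $\cM_S$.
\end{lemma}
\begin{proof}
Convexity and shift invariance follow from \eqref{eqind} and transitivity. As in \cite{DMO}, a common component of two mixtures can be canceled. Indeed, suppose that $\lambda\mu+(1-\lambda)\eta\preceq\lambda\nu+(1-\lambda)\eta$ for some $\lambda\in(0,1]$. By (M3), there is a largest such $\lambda$. Two applications of \eqref{eqind} give
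\[
\frac{2\lambda\mu+(1-\lambda)\eta}{1+\lambda}\preceq\frac{\lambda\mu+\lambda\nu+(1-\lambda)\eta}{1+\lambda}\preceq\frac{2\lambda\nu+(1-\lambda)\eta}{1+\lambda}.
\]
Hence $2\lambda/(1+\lambda)\le\lambda$, that is, $\lambda=1$. Now let $\nu-\mu=k(\nu'-\mu')$ with $\mu'\preceq\nu'$. Then
\[
\frac{\mu+k\mu'}{1+k}\preceq\frac{\mu+k\nu'}{1+k}=\frac{\nu+k\mu'}{1+k},
\]
and cancellation gives $\mu\preceq\nu$. Antisymmetry of $\preceq$ now implies $C\cap(-C)=\{0\}$.

Let $\omega$ be the uniform distribution on $S$. For $\sigma\in\cM_S$ and small $\epsilon>0$, we have $\sigma\in C_S$ if and only if $\omega\preceq\omega+\epsilon\sigma$. So $C_S$ is closed. It spans $\cM_S$ because $\delta_v-\delta_u\in C$ for $u<v$. Suppose that $\sigma_i,\tau_j\in\cM_S$ and $\tau_j-\sigma_i\in C_S$ for $i,j=1,2$. By (M2),
\[
(\omega+\epsilon\tau_1)\wedge(\omega+\epsilon\tau_2)=\omega+\epsilon\chi
\]
with $\chi\in\cM_S$, and then $\chi-\sigma_i\in C_S$ and $\tau_j-\chi\in C_S$. This is the Riesz interpolation property. A closed, pointed, spanning convex cone with this property in a finite-dimensional space is generated by a basis \cite[Chapters 2 and 3]{AT}.
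\end{proof}

We call the elements of this basis the \emph{edges} of $C_S$. They are unique up to positive factors. An edge $\rho$ \emph{drains} a point $z$ if $\rho(z)<0$.

\begin{lemma}\label{ldrain}
Each point of $S$ is drained by at most one edge, and each nonzero element of $C_S$ is negative at some point of $S^\circ$.
\end{lemma}
\begin{proof}
Suppose that two edges $\rho'$ and $\rho''$ drain $z$. If no edge is positive at $z$, then $C_{S\setminus\{z\}}$ is generated by the edges vanishing at $z$. There are at most $|S|-3$ of them, which contradicts Lemma~\ref{lcone}. So some edge $\rho$ is positive at $z$, and we may assume that $\rho'(z)=\rho''(z)=-\rho(z)$. Let $\omega$ be uniform on $S\setminus\{z\}$. For small $\epsilon>0$, the lotteries $\omega+\epsilon(\rho+\rho')$ and $\omega+\epsilon(\rho+\rho'')$ do not charge $z$. Since the edges form a basis, their greatest lower bound in $\cP(S)$ is $\omega+\epsilon\rho$. It charges $z$, which contradicts (M2).

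Let $t=\max S$. If $\sigma\in C_S$ is nonnegative on $S^\circ$, then $-\sigma=\sum_{z\in S^\circ}\sigma(z)(\delta_t-\delta_z)\in C$. Hence $\sigma=0$.
\end{proof}

There are $|S^\circ|$ edges. By Lemma~\ref{ldrain}, they can be labeled as $\rho_u$, $u\in S^\circ$, in such a way that
\begin{equation}\label{eqlabel}
\rho_u(u)<0,\qquad \rho_u(z)\ge0\quad\text{for }z\in S^\circ\setminus\{u\}.
\end{equation}
We call $S$ \emph{regular} if no edge drains $\max S$, and \emph{singular} otherwise. For a singular set, exactly one edge $\rho_v$ drains $\max S$, and $v$ is called the \emph{special point} of $S$. In a regular set, each edge moves mass from one point to other points, like one step of a Markov chain.

We write $f\cong f'$ if $f'=kf+k'$ for constants $k>0$ and $k'\in\R$. For $u\in S^\circ$, let $f_u^S$ be a function on $S$ whose integral is positive for $\rho_u$ and zero for all other edges. It is unique up to $\cong$, nondecreasing, and nonconstant. A measure $\sigma\in\cM_S$ belongs to $C$ if and only if $\langle\sigma,f_u^S\rangle\ge0$ for all $u\in S^\circ$.

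\begin{lemma}\label{lspecial}
If $v$ is the special point of $S$, then $f_v^S$ is constant on $S\cap(-\infty,v]$, and this set is regular.
\end{lemma}
\begin{proof}
Let $M$ be the set on which $f_v^S$ attains its minimum. Suppose that $v\notin M$. Then $M\subset S\cap(-\infty,v)$. For $u\in M$, the edge $\rho_u$ is negative only at $u$, and $\langle\rho_u,f_v^S\rangle=0$. Therefore $\rho_u\in\cM_M$. This gives $|M|$ linearly independent elements in a space of dimension $|M|-1$, which is impossible. So $v\in M$, and the first claim holds. Consequently, if $\sigma\in C$ is concentrated on $S\cap(-\infty,v]$, then its expansion in edges does not contain $\rho_v$. Thus $\sigma(v)\ge0$.
\end{proof}

\begin{lemma}\label{lremove}
Let $|S|\ge2$, $t=\max S$, and $S'=S\cup\{w\}$, where $w\notin S$.
\begin{itemize}
\item[(i)] If $w<t$, then $f_u^{S'}\cong f_u^S$ on $S$ for all $u\in S^\circ$.
\item[(ii)] If $w>t$ and $S'$ is regular, then the same is true, $f_t^{S'}$ is constant on $S$, and $S$ is regular.
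\item[(iii)] If $w>t$ and $S$ is singular, then $S'$ is singular with the same special point $v$. On $S$ we have $f_t^{S'}\cong f_v^S$ and $f_u^{S'}\cong f_u^S$ for $u\in S^\circ\setminus\{v\}$.
\end{itemize}
In addition, every finite set containing a singular set is singular.
\end{lemma}
\begin{proof}
Let $\rho_u$ denote the edges of $C_{S'}$. If an edge $\rho_v$ drains $w$, then the other edges are nonnegative at $w$. In this case, the edges of $C_S=\{\sigma\in C_{S'}:\sigma(w)=0\}$ are
\[
\tilde\rho_u:=\rho_u+\frac{\rho_u(w)}{|\rho_v(w)|}\,\rho_v,\qquad u\ne v,
\]
and the restriction of $f_u^{S'}$ to $S$ is the function associated with $\tilde\rho_u$. It remains to find the labels \eqref{eqlabel} of these edges in $S$.

(i) Here $v=w$. The edge $\tilde\rho_u$ is nonnegative outside $\{u,t\}$, and so its label is $u$.

(ii) No edge drains $w$. Hence $C_S$ is generated by the edges vanishing at $w$, and there are $|S|-1$ of them. By Lemma~\ref{ldrain}, $\rho_t$ is not among them. So they are $\rho_u$, $u\in S^\circ$, and all three claims follow.

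(iii) The set $S'$ is singular by (ii). Let $v$ be its special point. By Lemma~\ref{lspecial}, $v\ne t$. Each $\tilde\rho_u$ is nonnegative outside $\{u,v\}$. Hence $\tilde\rho_t$ has the label $v$, and every other $\tilde\rho_u$ has the label $u$. Only $\tilde\rho_t$ can drain $t$, and so $v$ is the special point of $S$.

Finally, $S$ is singular if and only if some element of $C_S$ is negative at $t$. This property is preserved by adding a point below $t$, and (iii) covers points above $t$.
\end{proof}

\section{Properties of the Loss Function}\label{s6}

\begin{lemma}\label{lkernel}
There is a nondecreasing function $\ell$, with $\ell(0)=0$ and $\ell>0$ on $(0,\infty)$, such that $f_u^S\cong\ell_u$ on $S$ for all finite $S$ and all $u\in S^\circ$. This function generates the rule.
\end{lemma}
\begin{proof}
We show that $f_u^{S'}\cong f_u^S$ on $S$ whenever $S\subset S'$ and $u\in S^\circ$. It is sufficient to consider $S'=S\cup\{w\}$. In view of Lemma~\ref{lremove}(i,ii), we may assume that $w>\max S$ and $S'$ is singular. Let $B$ be a shift of $S'$ lying below $\min S$. Since $C$ is shift invariant, $B$ is singular. So is $S\cup B$, and its special point is smaller than $\max B$ by Lemma~\ref{lspecial}. In particular, it differs from $u$. Lemma~\ref{lremove}(iii) gives $f_u^{S'\cup B}\cong f_u^{S\cup B}$ on $S\cup B$, and Lemma~\ref{lremove}(i) removes $B$ from both sides.

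Now set $\ell(z):=f_0^S(z)$ for any $S\supset\{0,1,z\}$, with the normalization $f_0^S(0)=0$ and $f_0^S(1)=1$. This value does not depend on $S$. It is positive for $z>0$ because $f_0^{\{0,z\}}$ is nonconstant. Shift invariance gives $f_u^S\cong\ell_u$. Any two lotteries are concentrated on a set $S$ such that $S^\circ$ contains a prescribed point $u$, and \eqref{eqorder} follows.
\end{proof}

\begin{lemma}\label{lsing}
If a singular set exists, then $\ell$ is proportional to a function of type (II).
\end{lemma}
\begin{proof}
Let $S$ be singular, with the special point $v$ and $t=\max S$. Lemmas~\ref{lremove}(iii) and \ref{lspecial} give
\begin{equation}\label{eqsing}
\ell_t\cong\ell_v\ \text{ on }S,\qquad \ell(z-v)=0\ \text{ for }z\in S,\ z\le v.
\end{equation}
Since $\ell_v(v)<\ell_v(t)$, we have $\ell(-d)<0$ for $d:=t-v$. Let us fix this number $d$.

Take $z\le0$ and $w>0$. To the points $z,-d,0$ we add a singular set lying below them, and then a point $v'$ lying at least $d$ below all these points. Denote the result by $S_1$. By the second part of \eqref{eqsing}, $v'$ is the special point of both $S_1$ and $S_1\cup\{w\}$. By the first part, $\ell_0\cong\ell_{v'}\cong\ell_w$ on $S_1$. Thus
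\begin{equation}\label{eqfe}
\ell(z-w)=\ell(-w)+k(w)\ell(z),\qquad z\le0,\ w>0,
\end{equation}
where $k(w)>0$ does not depend on $z$ because it is determined by the points $-d$ and $0$.

Applying \eqref{eqfe} twice gives $k(w+w')=k(w)k(w')$. If $k\equiv1$, then $\ell$ is additive and monotone on $(-\infty,0]$, and hence it is linear there. Otherwise, \eqref{eqfe} with $z=-w'$ and symmetry give
\[
\ell(-w)(1-k(w'))=\ell(-w')(1-k(w)).
\]
So $\ell(-w)$ is a nonzero multiple of $1-k(w)$. Then $k$ is monotone, and $k(w)=e^{-\theta w}$ for some $\theta$. In both cases $\ell=K_1g_\theta$ on $(-\infty,0]$ with $K_1>0$.

Now \eqref{eqsing} shows that the special point of every singular set is its smallest point. Any finite subset of $[0,\infty)$ is contained in a singular set $S$ with $\min S=0$, and $\ell_0\cong\ell_{\max S}\cong g_\theta$ on $S$. Therefore $\ell=K_2g_\theta$ on $[0,\infty)$.

Finally, let $S=\{-1,0,1\}$. The edge $\rho_0$ is negative at $0$, has zero mass, and satisfies $\langle\rho_0,g_\theta\rangle=0$ because $\ell_{-1}\cong g_\theta$ on $S$. Hence $\rho_0(1)>0$. Since $0<\langle\rho_0,\ell\rangle=(K_2-K_1)g_\theta(1)\rho_0(1)$, we obtain $r:=K_1/K_2\in(0,1)$.
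\end{proof}

\begin{lemma}\label{lreg}
If all finite sets are regular, then $\ell$ is a scale function.
\end{lemma}
\begin{proof}
By Lemma~\ref{lremove}(ii) with $t=0$, the function $\ell$ vanishes on $(-\infty,0]$. Fix $h\in(0,1]$, and let $S=\{-nh,\ldots,-h,0,h\}$. Normalize the edge $\rho_0$ by $\rho_0(0)=-1$. The numbers $p_j:=\rho_0(jh)$, $j\ne0$, are nonnegative, and their sum is $1$. The equalities $\langle\rho_0,\ell_{-kh}\rangle=0$ read
\begin{equation}\label{eqwalk}
\sum_{j\ne0}p_j\,\ell((k+j)h)=\ell(kh),\qquad k=1,\ldots,n.
\end{equation}
They determine $p_1>0$ and $p_{-1},\ldots,p_{1-n}$ recursively, and these values do not depend on $n$. We obtain nonnegative numbers $p_1,p_{-1},p_{-2},\ldots$, with sum at most $1$, for which \eqref{eqwalk} holds for all $k\ge1$. In particular, $\ell((k+1)h)\le\ell(kh)/p_1$. Taking $h=1$, we see that $\ell(z)\le Ke^{s_0z}$ for some $K,s_0>0$.

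The difference between the two sides of \eqref{eqwalk} is $p_1\ell(h)$ for $k=0$, and it is zero for all other integers $k$. Multiply it by $e^{-skh}$, where $s>s_0$, and sum over $k$. This gives
\[
\psi_h(s):=\Bigl(h\sum_{k\ge1}e^{-skh}\ell(kh)\Bigr)^{-1}=\frac{\sum_jp_je^{sjh}-1}{hp_1\ell(h)}=\int_{[-\infty,h]}(e^{sz}-1)\,\Pi_h(dz),
\]
where the measure $hp_1\ell(h)\Pi_h$ has the mass $p_j$ at $jh$ and the mass $1-\sum_jp_j$ at $-\infty$. By dominated convergence, $\psi_h(s)\to1/\hat\ell(s)$ as $h\downarrow0$.

Fix $s_1>s_0$. The measures $M_h(dz):=(e^{s_1z}-1)^2\Pi_h(dz)$ have total masses $\psi_h(2s_1)-2\psi_h(s_1)$, which converge to a finite limit. So, along a sequence $h\downarrow0$, they converge weakly on $[-\infty,1]$ to a finite measure $M$ concentrated on $[-\infty,0]$. We have
\[
\psi_h(s)=\frac{s}{s_1}\psi_h(s_1)+\int J_s\,dM_h,\qquad J_s(z):=\frac{e^{sz}-1-(s/s_1)(e^{s_1z}-1)}{(e^{s_1z}-1)^2}.
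\]
The function $J_s$ is continuous on $[-\infty,1]$, with $J_s(0)=s(s-s_1)/(2s_1^2)$ and $J_s(-\infty)=s/s_1-1$. Passing to the limit shows that, for $s>s_0$, the positive function $1/\hat\ell(s)$ has the form \eqref{eqLK} with
\[
q=M(\{-\infty\}),\qquad \kappa=\frac{M(\{0\})}{2s_1^2},\qquad \Pi(dz)=\frac{M(dz)}{(e^{s_1z}-1)^2}.
\]
Thus $\ell$ equals a scale function almost everywhere. Since $\ell$ is monotone and the scale function is continuous on $(0,\infty)$, they are equal everywhere.
\end{proof}

\section{Proofs of Theorems~\ref{TMAIN} and \ref{TDCVAR}}\label{s7}

\begin{lemma}\label{lconv}
Every scale function $\ell$ generates a merging rule. For $\mu,\nu\in\cP(S)$, it is sufficient to check the inequalities in \eqref{eqorder} for $u\in S^\circ$.
\end{lemma}
\begin{proof}
Let $S=\{z_0<\cdots<z_n\}$. We construct $\rho_0,\ldots,\rho_{n-1}\in\cM_S$ such that $\rho_i$ is negative only at $z_i$ and
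\begin{equation}\label{eqdual}
\langle\rho_i,\ell_u\rangle\ge0\ \ (u\in\R),\qquad \langle\rho_i,\ell_{z_i}\rangle>0,\qquad \langle\rho_i,\ell_{z_k}\rangle=0\ \ (k\ne i).
\end{equation}
Take $\rho_0:=\delta_{z_1}-\delta_{z_0}$. For $0<i<n$, start $X$ at $z_i$, and let $\tau$ be the time when it enters $(S\setminus\{z_i\})\cup[-\infty,z_0]$. The process leaves every bounded interval and has no positive jumps. So $\tau$ is finite, and $U:=\max\{X_\tau,z_0\}$ takes values in $\{z_0,\ldots,z_{i-1},z_{i+1}\}$. Let $\rho_i$ be the distribution of $U$ minus $\delta_{z_i}$.

By \eqref{eqexit}, $U=z_{i+1}$ with positive probability. This gives \eqref{eqdual} for $u\ge z_i$. For $u<z_i$, let $D_u$ be the event that $X$ stays above $u$ up to and including the time $\tau$. Formula \eqref{eqexit} with $t=z_n$ and the strong Markov property give
\[
\ell(z_i-u)=\E[{\bf 1}_{D_u}\,\ell(X_\tau-u)]\le\E[\ell(U-u)].
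\]
If $u=z_k$ with $k<i$, then $X$ cannot return above $u$ without hitting $u$. In this case $D_u=\{U>u\}$, and equality holds. So \eqref{eqdual} is proved.

Normalize $\rho_i$ by $\langle\rho_i,\ell_{z_i}\rangle=1$. Then these measures form a basis of $\cM_S$, and
\begin{equation}\label{eqcoord}
\nu-\mu=\sum_{i=0}^{n-1}\bigl(F_\nu(z_i)-F_\mu(z_i)\bigr)\rho_i,\qquad \mu,\nu\in\cP(S).
\end{equation}
Hence the right-hand side of \eqref{eqorder} defines a partial order, which on $\cP(S)$ is the coordinatewise order of the vectors $(F_\mu(z_i))_{i<n}$. Each probability $\mu(z)$ is an affine function of this vector with at most one negative coefficient. Therefore the coordinatewise maximum of the vectors of two lotteries is again the vector of a lottery. The set of common lower bounds of $\mu$ and $\nu$ in $\cP(S)$ contains $\delta_{z_0}$, is compact, and is closed under such maxima. So it has a greatest element $\eta$.

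Suppose that $\mu(z_i)=\nu(z_i)=0<\eta(z_i)$. By \eqref{eqcoord}, this is possible only if $i<n$ and $F_\eta(z_i)<\min\{F_\mu(z_i),F_\nu(z_i)\}$. Then $\eta+\epsilon\rho_i$ is a larger common lower bound for small $\epsilon>0$, which is a contradiction. Thus $\eta$ is concentrated on the union of the supports of $\mu$ and $\nu$. Consequently, $\eta$ does not change when $S$ is enlarged, and it is the greatest lower bound in $\cP$. Conditions (M1)--(M3) follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TMAIN}]
Necessity is proved in Lemmas~\ref{lkernel}--\ref{lreg}. Sufficiency and existence follow from Lemmas~\ref{ltc}, \ref{lkink}, and \ref{lconv}. To prove uniqueness, let $\ell$ be of type (I) or (II). For $w<0<z<t$ and $\lambda\in[0,1]$,
\begin{align}
\delta_z\preceq\lambda\delta_t+(1-\lambda)\delta_0\quad&\Longleftrightarrow\quad \ell(z)\le\lambda\ell(t),\label{equ1}\\
\lambda\delta_t+(1-\lambda)\delta_w\preceq\delta_0\quad&\Longleftrightarrow\quad \lambda\ell(t)+(1-\lambda)\ell(w)\le0.\label{equ2}
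\end{align}
Indeed, in each case $S^\circ$ has two points, and the right-hand side is the inequality in \eqref{eqorder} for $u=0$. It implies the inequality at the other point, because $\ell\ge0$ for type (I) and $\ell\ge g_\theta$ for type (II). By \eqref{equ1} and \eqref{equ2}, the rule determines $\ell$ up to a positive factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TDCVAR}]
Let $\ell$ be the function from Theorem~\ref{TMAIN}. If (c) holds, then \eqref{eqVmin} with $y=1$ gives (a). Convexity and positive homogeneity of $\ell$ give (b).

Let (a) hold. The integral of the identity function is nonnegative for every edge of $C_S$. It cannot be positive for two edges $\rho$ and $\rho'$, because $(\omega+\epsilon\rho)\wedge(\omega+\epsilon\rho')=\omega$ for the uniform distribution $\omega$ on $S$. So, for each $S$, some $\ell_u$ with $u\in S^\circ$ is affine and strictly increasing on $S$. For type (I) this forces $u=\min S$, and $\ell$ is linear on $[0,\infty)$. For type (II), take $|S|=4$. Then $g_\theta$ is affine on three points, and $\theta=0$. Thus (c) holds.

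Let (b) hold. Risk aversion implies that $\ell$ is convex. Apply $T_{0,\beta}$ to both lotteries in \eqref{equ1} with $z=1$ and $\lambda=\ell(1)/\ell(t)$. By Lemma~\ref{ltc}, their order is preserved, and hence
\[
\ell(t)\le\frac{\ell(1)}{\ell(\beta)}\,\ell(\beta t),\qquad t>1.
\]
So $\ell$ grows at most polynomially as $t\to\infty$. For type (II), convexity gives $\theta\ge0$, and the growth bound gives $\theta=0$.

For type (I), $\hat\ell$ is finite on $(0,\infty)$, and $\psi\hat\ell=1$ there by analyticity. Hence $\psi>0$ on $(0,\infty)$, which implies $q=0$ and $\psi'(0+)\ge0$. Therefore
\[
\frac{\psi(s)}{s^2}=\frac{\psi'(0+)}{s}+\kappa+\int_{(-\infty,0)}z^2\int_0^1(1-v)e^{svz}\,dv\,\Pi(dz)
\]
is nonincreasing. Its reciprocal $s^2\hat\ell(s)$ is the Laplace transform of the nonnegative measure $\ell''$, and so it is also nonincreasing. Both functions are thus constant, and $\ell$ is proportional to $z^+$.

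It remains to prove the last claim. If $r=0$, then $\max\mu=\lim_{y\downarrow0}V(\mu,y)/y$, and the required equality follows from \eqref{eqVmin}. If $r>0$, then \eqref{equ2} shows that $\mu:=(r\delta_1+\delta_{-1})/(1+r)\preceq\delta_0$. So $\max(\mu\wedge\delta_0)=1>0$.
\end{proof}

\section{Extension to the Static CVaR}\label{s8}

In this section the rule is generated by a bounded scale function $\ell$, normalized by $\ell(\infty)=1$. Let $Y\ge0$ be a random variable with $P\{Y<z\}=\ell(z)$. By \eqref{eqexit}, $-Y$ is distributed as the overall infimum of $X$ started at $0$. We keep $\beta=1$. A discounted finite-horizon problem takes this form when time is included in the state.

We allow an independent terminal cost $\zeta$ with a distribution $\nu\in\cP$, so that $\eta_0(x)=\nu$ in \eqref{eqDP}. The static values $W_n(x,u):=\min_\pi\E_x^\pi[\ell(Z_n+\zeta-u)]$ satisfy the usual recursion
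\begin{equation}\label{eqW}
W_n(x,u)=\min_{a\in A(x)}\sum_{x'\in\X}p(x'|x,a)\,W_{n-1}(x',u-c(x,a,x')),\qquad W_0(x,\cdot)=F_\nu.
\end{equation}
The following theorem uses averaging over an overall extremum, a device known in optimal stopping~\cite{DLT}.

\begin{theorem}\label{TGAP}
If the rule is generated by a scale function with $\ell(\infty)=1$, then for every MDP and every horizon $N$,
\[
\E[W_N(x,u+Y)]\le F_{\eta_N(x)}(u)\le W_N(x,u),\qquad x\in\X,\ u\in\R.
\]
\end{theorem}
\begin{proof}
Both inequalities hold for $N=0$. The second one follows by induction from $F_{\mu\wedge\mu'}\le\min\{F_\mu,F_{\mu'}\}$.

Assume the first one for $N-1$, and let $\mu_a$ be the mixture in \eqref{eqDP} for $n=N$ and the action $a$. The function $W_N(x,\cdot)$ is nonincreasing and right-continuous, takes values in $[0,1]$, and vanishes for large arguments. So $W_N(x,u)=\omega((u,\infty))$ for a measure $\omega$ of mass at most $1$. By Fubini's theorem, $\E[W_N(x,u+Y)]=\langle\omega,\ell_u\rangle$. Formula \eqref{eqW} and the induction assumption give $\langle\omega,\ell_u\rangle\le F_{\mu_a}(u)$ for all $a$ and $u$.

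Let a finite set $S$ contain the supports of all $\mu_a$. Define $\omega_S\in\cP(S)$ by rounding the mass of $\omega$ on $[\min S,\infty)$ down to $S$ and placing the remaining probability at $\min S$. Then $F_{\omega_S}(u)\le\langle\omega,\ell_u\rangle$ for $u\in S$. By Lemma~\ref{lconv}, $\omega_S\preceq\mu_a$ for all $a$, and hence $\omega_S\preceq\eta_N(x)$. Let $S$ increase to a dense subset of $\R$. Since $\ell$ is left-continuous, Fatou's lemma gives $\langle\omega,\ell_u\rangle\le F_{\eta_N(x)}(u)$.
\end{proof}

\begin{corollary}\label{cstatic}
In addition, let $\E[Y]<\infty$, and let $0\le Z_N\le kh$ under all policies, where $h>0$ and $k$ is a positive integer. Let $\zeta$ be uniform on $\{0,-h,\ldots,-(k-1)h\}$. Then, for every $\alpha\in(0,1]$, the minimal static value ${\rm CVaR}^*_\alpha(x)$ of $Z_N$ satisfies
\[
{\rm CVaR}^*_\alpha(x)-2\E[Y]\le\inf_{u\ge0}\Bigl\{u+\frac{kh}{\alpha}F_{\eta_N(x)}(u)\Bigr\}\le{\rm CVaR}^*_\alpha(x)+h.
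\]
\end{corollary}
\begin{proof}
Let $H(u):=\min_\pi\E_x^\pi[(Z_N-u)^+]$. Then ${\rm CVaR}^*_\alpha(x)=\min_u\{u+H(u)/\alpha\}$, see \cite{BO}, and the minimum is attained at some $u^*\ge0$. For $z\le kh$,
\[
\E[(z-Y)^+]\le kh\,\E[\ell(z+\zeta)]=h\,\E\bigl\lceil(z-Y)^+/h\bigr\rceil\le(z+h)^+.
\]
Let $Y'$ be an independent copy of $Y$. By Theorem~\ref{TGAP},
\[
\E[H(u+Y+Y')]\le kh\,F_{\eta_N(x)}(u)\le H(u-h),\qquad u\ge0.
\]
The lower bound follows from $H(v)/\alpha\ge{\rm CVaR}^*_\alpha(x)-v$. The upper bound follows by taking $u=u^*+h$.
\end{proof}

For a Brownian motion with an upward drift, $\psi(s)=s^2-\theta s$ with $\theta<0$, the variable $Y$ is exponential with mean $1/|\theta|$. In this case \eqref{eqDP} is equivalent to \eqref{eqgame} with $r=0$. That equation has the same risk levels and the same concave mass transfer problem as in \cite{FD}. Only the accumulation of costs and the terminal value are different. By Corollary~\ref{cstatic}, its solution determines the minimal static CVaR at all risk levels up to the error $\max\{h,2/|\theta|\}$, whatever the horizon and the number of states. This statement concerns optimal values, and no computational advantage over \cite{BO} is claimed.

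\end{document}
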